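\documentclass[10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[letterpaper,textwidth=6in,textheight=8in,centering]{geometry}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[hidelinks]{hyperref}

\makeatletter
\renewcommand\paragraph{\@startsection{paragraph}{4}{\z@}%
  {0.8ex plus 0.2ex minus 0.1ex}{-0.5em}{\normalfont\bfseries}}
\makeatother

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\partialC}{\partial^{\mathrm C}}

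\title[A Short Proof of the Late-Time Theorem]{A Short Proof of the
Late-Time Theorem for Flow Matching: Concentration and Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Flow matching on a finite training set moves each state toward a weighted
mean of the data. Biccari, Huang, Liu, and Zuazua showed that the squared
distance to the data governs the last stage of this motion. Its Clarke
subdifferential gives the graphical limit of the rescaled velocity, limits
of time translates solve the associated inclusion, and late restarts follow
explicit contractions with a doubly exponential error. We give a short,
self-contained proof of their whole theorem. The only estimate needed says
that, near any point, the weighted mean is exponentially close to the convex
hull of the sites nearest to that point. One fixed-point equation then
recovers every limiting velocity, and averaging in convex sets gives both
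statements about trajectories. The proof uses no heat flow, smoothed
potential, entropy bound, or prior knowledge that trajectories converge.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

Flow matching produces samples by integrating a velocity field that carries
Gaussian noise to a data distribution \cite{lipman,rectified}. For a finite
training set $\Y$, the exact velocity points toward a weighted mean of the
training sites. As the noise vanishes, only the sites nearest to the current
state keep an appreciable weight. A state $x$ with a single nearest site
$P_\Y(x)$ should therefore follow, in logarithmic time, the path
\begin{equation}\label{eq:reference}
 F_s(x)=e^{-s/2}x+(1-e^{-s/2})P_\Y(x),\qquad s\geq0.
\end{equation}
Where several sites are equally near, a whole convex set of velocities
should appear in the limit.

Biccari, Huang, Liu, and Zuazua \cite[Theorem~3.1]{BHLZ} made this picture
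precise in three assertions. They concern the graph of the velocity field,
the time translates of a trajectory, and trajectories restarted at a late
time. The proof in \cite[Section~5.3]{BHLZ} uses different means for each.
After a change of variables to heat probability flow, the graphical limit
is imported from Liu and Zuazua \cite[Theorem~2.1]{LZ}. Time translates are
handled by a second imported result, that every heat trajectory converges
to an equilibrium \cite[Theorem~2.5]{LZ}. Restarts are controlled in a
compact tube built around the reference paths.

We derive all three assertions from one estimate,
Proposition~\ref{prop:concentration}, whose proof compares two Gaussian
weights. Write $\bar y_t$ for the weighted mean and $H(x)$ for the convex
hull of the sites nearest to $x$. The estimate places $\bar y_t$
exponentially close to $H(x)$ on a neighborhood of $x$, so all its limiting
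values at $x$ lie in $H(x)$. To reach a prescribed $p\in H(x)$, we solve
\[
 z+\bar y_t(z)=x+p.
\]
Monotonicity of the nearest-site map forces $z\to x$, and hence
$\bar y_t(z)\to p$. For trajectories, the equation of motion reads
$2\dot Z+Z=\bar y_t(Z)$, and a time average of the right-hand side stays
close to any convex set to which its values are close. This one observation
treats both translates and restarts. Apart from calculus and basic ODE
theory, the proof uses only the Arzel\`a--Ascoli theorem and Brouwer's
theorem, and Remark~\ref{rem:brouwer} removes the latter.

\paragraph{Relation to earlier analysis.}
The closest works are \cite{BHLZ} and \cite{LZ}. The setting of \cite{LZ}
is much wider than ours, with compactly supported laws and mixtures of
scores. As outlined in its Sections~1--2, on which our comparison rests,
that analysis uses a Laplace principle and Hessian bounds for a smoothed
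potential, and it obtains endpoints from a posterior entropy estimate and
finite kinetic action. None of these is needed here. Its Theorem~2.1(ii)
already treats translates of heat trajectories by compactness, the route
that we also take.

The devices we combine are known. The bound on a ratio of Gaussian weights
is standard and is used inside Voronoi cells in \cite{BHLZ}; we use it at
ties as well. Invariance of shrunken Voronoi cells appears in Wan, Wang,
Mishne, and Wang \cite[Section~5]{wan} and in Liu and Zuazua \cite{LZpde};
see also Baptista et al.\ \cite{baptista}. Our Step~4 combines that idea
with the variation-of-constants and first-exit argument of \cite{BHLZ}, so
that one formula gives both invariance and the error bound. Parametrizing a
monotone graph by $x+p$ is due to Minty \cite{minty} and underlies
Attouch's theorem on convergence of subdifferentials \cite{attouch}.
Passing to the limit in difference quotients is a classical closure
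argument for differential inclusions \cite{filippov}. No result of these
works is assumed below. Our contribution is the reduction of the whole
theorem to the weight bound.

\paragraph{Organization of the paper.}
Section~\ref{sec:dynamics} sets up the exact equation.
Section~\ref{sec:limit} states the theorem, the estimate behind it, and a
corollary on endpoints. These are proved in Section~\ref{sec:proofs}, and
Section~\ref{sec:conclusions} concludes.

\section{Exact dynamics in logarithmic time}\label{sec:dynamics}

Fix distinct sites $\Y=\{y_1,\ldots,y_N\}\subset\R^d$ and put
$R=\max_i|y_i|$. For $0\leq t<1$, define
\[
 w_j(t,z)=\frac{e^{-|z-ty_j|^2/(2(1-t)^2)}}
               {\sum_k e^{-|z-ty_k|^2/(2(1-t)^2)}},\qquad
 \bar y_t(z)=\sum_jw_j(t,z)\,y_j\in\conv\Y.
\]
Linear interpolation between a standard Gaussian and an independent uniform
sample of $\Y$ has marginal velocity $(\bar y_t(z)-z)/(1-t)$. In the clock
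$t_F(\tau)=1-e^{-\tau/2}$, this velocity becomes
\[
 B_t(z)=\tfrac12\bigl(\bar y_t(z)-z\bigr).
\]
The trajectory $Z=Z^{\ell,x}$ restarted from $x$ at time $\ell\geq0$ solves
\begin{equation}\label{eq:ode}
 \dot Z_s=B_{t_F(\ell+s)}(Z_s),\qquad Z_0=x.
\end{equation}
The field is smooth and $|B_t(z)|\leq(R+|z|)/2$, so the solution is unique
and exists for all $s\geq0$. The full flow-matching trajectory from $x_0$
is $Y=Z^{0,x_0}$.

Multiplying \eqref{eq:ode} by $e^{s/2}$ and integrating gives, for $s>0$,
\begin{equation}\label{eq:average}
 Z_s=e^{-s/2}x+(1-e^{-s/2})\,m_s,\qquad
 m_s=\frac{\int_0^se^{u/2}\,\bar y_{t_F(\ell+u)}(Z_u)\,\dd u}
          {\int_0^se^{u/2}\,\dd u}.
\end{equation}
This is \eqref{eq:reference} with the nearest site replaced by a time
average of $\bar y$.

\section{The limiting system and the concentration estimate}
\label{sec:limit}

\paragraph{Nearest sites and their hull.}
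Define the squared distance, the gaps, the nearest indices, and their hull by
\begin{align*}
 \Phi_N(x)&=\min_i|x-y_i|^2, & g_j(x)&=|x-y_j|^2-\Phi_N(x),\\
 I(x)&=\{i:g_i(x)=0\}, & H(x)&=\conv\{y_i:i\in I(x)\}.
\end{align*}
The tie set is $\Sigma_N=\{x:|I(x)|>1\}$. Off this set, $P_\Y(x)$ is the
nearest site and $b_N(x)=\frac12(P_\Y(x)-x)=-\frac14\nabla\Phi_N(x)$.

The Clarke subdifferential at $x$ is the convex hull of the limits of
gradients at nearby points, and a null set such as $\Sigma_N$ may be
ignored \cite[Theorem~2.5.1]{clarke}. The open Voronoi cell of $y_i$
accumulates at $x$ exactly when $i\in I(x)$, so
\begin{equation}\label{eq:clarke}
 -\tfrac14\partialC\Phi_N(x)=\tfrac12\bigl(H(x)-x\bigr).
\end{equation}
The limiting inclusion thus has the two equivalent forms
\begin{equation}\label{eq:inclusion}
 \dot Z_s\in-\tfrac14\partialC\Phi_N(Z_s)
 \quad\Longleftrightarrow\quad 2\dot Z_s+Z_s\in H(Z_s).
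\end{equation}
A solution is a locally absolutely continuous path that satisfies it for
almost every $s\geq0$. The equilibria are the points with $x\in H(x)$.

\paragraph{Graphical convergence.}
The graphs of $B_t$ converge to that of $-\frac14\partialC\Phi_N$ if, for
every $x\in\R^d$ and every sequence $t_n\to1^-$, the following hold:
\begin{enumerate}[label=(G\arabic*)]
\item if $z_n\to x$ and $B_{t_n}(z_n)\to v$, then
$v\in-\frac14\partialC\Phi_N(x)$;
\item if $v\in-\frac14\partialC\Phi_N(x)$, then $B_{t_n}(z_n)\to v$ for
some sequence $z_n\to x$.
\end{enumerate}

\begin{theorem}[Late-time dynamics; {\cite[Theorem~3.1]{BHLZ}}]
\label{thm:main}\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textbf{Fields and time translates.}
As $t\to1^-$, the fields $B_t$ converge graphically to
$-\frac14\partialC\Phi_N$, and locally uniformly to $b_N$ on
$\R^d\setminus\Sigma_N$. Given any $x_0\in\R^d$ and any $\tau_n\to\infty$,
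the translates $Y_{\tau_n+\cdot}$ have a subsequence converging in
$C_{\mathrm{loc}}([0,\infty);\R^d)$, and all their subsequential limits
are solutions of \eqref{eq:inclusion}.

\item \textbf{Late restarts.}
For each compact $K\subset\R^d\setminus\Sigma_N$ there are $C_K,c_K>0$ and
$\ell_K\geq0$, determined by $K$ and $\Y$, with
\[
 \sup_{x\in K}\,\sup_{s\geq0}|Z_s^{\ell,x}-F_s(x)|
 \leq C_K\exp(-c_Ke^\ell)\qquad\text{for all }\ell\geq\ell_K.
\]
\end{enumerate}
\end{theorem}

To state the estimate behind the theorem, set, for $x\in\R^d$ and $\delta>0$,
\[
 U_\delta(x)=\{z:g_j(z)>\delta\text{ for all }j\notin I(x)\}.
\]
This set is open, and it contains $x$ when $\delta$ is small enough. Fix
$t_\delta\in[\frac12,1)$ with $(1-t_\delta)R^2\leq\delta/2$.

\begin{proposition}[Concentration on the nearest hull]
\label{prop:concentration}
For all $x\in\R^d$, $z\in U_\delta(x)$, and $t\in[t_\delta,1)$,
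\begin{equation}\label{eq:concentration}
 \dist\bigl(\bar y_t(z),H(x)\bigr)\leq
 \eps_\delta(t):=N\diam(\Y)\exp\Bigl(-\frac{\delta}{8(1-t)^2}\Bigr).
\end{equation}
\end{proposition}

The bound $\eps_\delta(t)$ decreases to zero as $t\to1^-$.

Convergence of individual trajectories is an input to the proof in
\cite{BHLZ}. We do not use it, and it can instead be deduced from the
theorem.

\begin{corollary}[Endpoints; cf.\ {\cite[Corollary~3.2]{BHLZ}},
{\cite[Theorem~2.5(i)]{LZ}}]\label{cor:endpoints}
For every $x_0$, the trajectory $Y_\tau$ tends to an equilibrium as
$\tau\to\infty$. In particular, the limiting paths in
Theorem~\ref{thm:main}(i) are constant.
\end{corollary}

\section{Proofs of the results}\label{sec:proofs}

Sections~\ref{sec:proof-concentration} and~\ref{sec:proof-main} form the
complete proof of the theorem. Section~\ref{sec:proof-endpoints} concerns
only the corollary.

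\subsection{The concentration estimate}\label{sec:proof-concentration}

\begin{proof}[Proof of Proposition~\ref{prop:concentration}]
Take $i\in I(z)$ and $j\notin I(x)$. Expanding the squares gives
\[
 |z-ty_j|^2-|z-ty_i|^2
 =t\bigl[g_j(z)-(1-t)(|y_j|^2-|y_i|^2)\bigr]\geq\delta/4,
\]
so $w_j\leq w_j/w_i\leq\exp(-\delta/(8(1-t)^2))$. In the sum
$\bar y_t(z)=\sum_jw_jy_j$, replace each $y_j$ with $j\notin I(x)$ by a
site nearest to $x$. The new sum lies in $H(x)$ and differs from the old
one by at most $\eps_\delta(t)$.
\end{proof}

\subsection{The late-time theorem}\label{sec:proof-main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\leavevmode\par\smallskip\noindent
\textbf{Step 1: Limiting velocities are admissible.}
Given $x$, choose $\delta$ so that $U_\delta(x)$ is a neighborhood of $x$.
By \eqref{eq:concentration},
\begin{equation}\label{eq:outer}
 t_n\to1^-,\quad z_n\to x,\quad \bar y_{t_n}(z_n)\to q
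 \qquad\Longrightarrow\qquad q\in H(x).
\end{equation}
In view of \eqref{eq:clarke}, this is (G1). If $I(x)=\{i\}$, then
$H(x)=\{y_i\}$ and $P_\Y=y_i$ on $U_\delta(x)$. Hence
$|B_t-b_N|\leq\eps_\delta(t)/2$ there for $t\geq t_\delta$, which gives the
locally uniform convergence.

\medskip\noindent
\textbf{Step 2: Admissible velocities are attained.}
Let $p\in H(x)$ and $t_n\to1^-$. The continuous map
$z\mapsto x+p-\bar y_{t_n}(z)$ sends the compact convex set $x+p-\conv\Y$
into itself. By Brouwer's theorem it has a fixed point $z_n$ in that set:
\begin{equation}\label{eq:fixed}
 z_n+\bar y_{t_n}(z_n)=x+p.
\end{equation}
Let $z$ be a cluster point of the bounded sequence $(z_n)$. By
\eqref{eq:outer} at $z$, the point $q=x+p-z$ lies in $H(z)$. For
$i\in I(x)$ and $j\in I(z)$,
\[
 2\langle z-x,\,y_j-y_i\rangle=g_i(z)+g_j(x)\geq0.
\]
Taking convex combinations in $i$ and in $j$ gives
$0\leq\langle z-x,q-p\rangle=-|z-x|^2$. Thus $z_n\to x$, and
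\eqref{eq:fixed} yields $\bar y_{t_n}(z_n)\to p$. So
$B_{t_n}(z_n)\to\frac12(p-x)$, which is (G2).

\medskip\noindent
\textbf{Step 3: Time translates.}
By \eqref{eq:average}, $|Y_\tau|\leq M:=\max\{|x_0|,R\}$, and so
$|\dot Y_\tau|\leq M$. The Arzel\`a--Ascoli theorem gives a locally
uniformly convergent subsequence of the translates. Let
$Y^k=Y_{\tau_{n_k}+\cdot}\to Z$ be any such subsequence. Then $Z$ is
Lipschitz, hence differentiable almost everywhere.

Fix a point $s$ of differentiability, and choose $\delta$ with
$Z_s\in U:=U_\delta(Z_s)$. For small $h>0$, the compact set $Z([s,s+h])$
lies in the open set $U$, and so does $Y^k([s,s+h])$ for all large $k$. By
\eqref{eq:concentration}, the function
$2\dot Y^k_u+Y^k_u=\bar y_{t_F(\tau_{n_k}+u)}(Y^k_u)$ then stays within
$\eps_\delta(t_F(\tau_{n_k}))$ of $H(Z_s)$ on $[s,s+h]$. Since $H(Z_s)$ is
convex, the same holds for its mean over this interval. Letting
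$k\to\infty$, we obtain
\[
 2\,\frac{Z_{s+h}-Z_s}{h}+\frac1h\int_s^{s+h}Z_u\,\dd u\in H(Z_s).
\]
Letting $h\to0^+$ gives \eqref{eq:inclusion} and completes (i).

\medskip\noindent
\textbf{Step 4: Late restarts.}
Since $I(y_i)=\{i\}$, the set
\[
 U_\delta(y_i)=\{z:|z-y_j|^2-|z-y_i|^2>\delta\text{ for all }j\ne i\}
\]
is an intersection of half-spaces inside the Voronoi cell of $y_i$. In
particular, it is convex. The open sets $\bigcup_iU_\delta(y_i)$ increase
to $\R^d\setminus\Sigma_N$ as $\delta\downarrow0$, so one of them contains
the compact set $K\cup\Y$. Fix that $\delta$ and put
\[
 \rho_\ell=\eps_\delta(t_F(\ell))=N\diam(\Y)\exp(-\delta e^\ell/8).
\]
Choose $\ell_K$ so that, for $\ell\geq\ell_K$, we have
$t_F(\ell)\geq t_\delta$ and each $U_\delta(y_i)$ contains the closed ball
of radius $\rho_\ell$ about $y_i$.

Let $\ell\geq\ell_K$, $x\in K$, and $y_i=P_\Y(x)$. Write $Z=Z^{\ell,x}$ and
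$U=U_\delta(y_i)$, so that $x\in U$. Suppose that $s>0$ and $Z_u\in U$ for
$0\leq u<s$. By \eqref{eq:concentration} with $H(y_i)=\{y_i\}$, the average
in \eqref{eq:average} satisfies $|m_s-y_i|\leq\rho_\ell$. Thus $m_s\in U$,
and $Z_s$, which lies on the segment from $x$ to $m_s$, is also in $U$.
There is therefore no first exit time from the open set $U$, and the bound
on $m_s$ holds for all $s>0$. Subtracting \eqref{eq:reference} from
\eqref{eq:average} gives
\[
 |Z_s-F_s(x)|=(1-e^{-s/2})\,|m_s-y_i|\leq\rho_\ell.
\]
This is (ii), with $c_K=\delta/8$ and any positive $C_K\geq N\diam(\Y)$.
\end{proof}

\begin{remark}[Avoiding Brouwer's theorem]\label{rem:brouwer}
For $0<t<1$ and $\eta=(1-t)^2/t$, the map $\bar y_t$ is the gradient of the
$R$-Lipschitz function
\[
 f_t(z)=\eta\log\sum_j
 \exp\Bigl(\frac{\langle z,y_j\rangle-t|y_j|^2/2}{\eta}\Bigr).
\]
Hence $f_{t_n}(z)+\frac12|z-x-p|^2$ attains its minimum, and any minimizer
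solves \eqref{eq:fixed}.
\end{remark}

\begin{remark}[Other weights]\label{rem:weights}
The proof as written needs no gradient structure. Multiply the $j$th
Gaussian kernel, before normalization, by any smooth factor
$a_j(t,z)\in[1,\Lambda]$. The only change is that $\eps_\delta$ is
multiplied by $\Lambda$. The theorem therefore holds for these fields too,
with constants depending also on $\Lambda$. Constant factors correspond to
unequal masses at the sites.
\end{remark}

\subsection{Endpoints as a consequence}\label{sec:proof-endpoints}

The first step below specializes two observations of \cite{LZ}. The second
is a standard Lyapunov argument from stochastic approximation; compare
\cite{BHS}.

\begin{proof}[Proof of Corollary~\ref{cor:endpoints}]
\leavevmode\par\smallskip\noindent
\textbf{Step 1: Equilibria and dissipation.}
Let $x,x'$ be equilibria with $I(x)=I(x')$. Then
$\langle x-x',y_i-y_j\rangle=0$ for all $i,j\in I(x)$. Both points lie in
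$H(x)$, so convex combinations give $|x-x'|^2=0$. Hence there are finitely
many equilibria.

Let $Z$ solve \eqref{eq:inclusion}. At almost every $s>0$, the inclusion
holds and both $Z$ and $\Phi_N\circ Z$ are differentiable. For
$i\in I(Z_s)$, the nonnegative function $g_i\circ Z$ vanishes at $s$, so
$(\Phi_N\circ Z)'(s)=2\langle Z_s-y_i,\dot Z_s\rangle$. By convex
combination we may replace $y_i$ with $2\dot Z_s+Z_s$, which gives
$(\Phi_N\circ Z)'(s)=-4|\dot Z_s|^2$. Consequently,
\begin{equation}\label{eq:rigidity}
 \Phi_N(Z_h)\geq\Phi_N(Z_0)\text{ for some }h>0
 \quad\Longrightarrow\quad Z_0\text{ is an equilibrium},
\end{equation}
because $Z$ must then be constant on $[0,h]$.

\medskip\noindent
\textbf{Step 2: Convergence.}
The function $\varphi(\tau)=\Phi_N(Y_\tau)$ is bounded and $L$-Lipschitz
for some $L>0$. If it has no limit, choose
$\liminf\varphi<c<c'<\limsup\varphi$ with $c$ not the value of $\Phi_N$ at
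an equilibrium. There are intervals $[\tau_n,\tau_n']$, with
$\tau_n\to\infty$, on which $\varphi$ goes from $c$ to $c'$ without falling
below $c$. Each has length at least $h=(c'-c)/L$. By
Theorem~\ref{thm:main}(i), a subsequence of $Y_{\tau_n+\cdot}$ tends to a
solution $Z$ with $\Phi_N(Z_h)\geq c=\Phi_N(Z_0)$. This contradicts
\eqref{eq:rigidity} and the choice of $c$.

Thus $\varphi$ converges, and $\Phi_N$ is constant along every limit of
translates. Each accumulation point of $Y$ is the initial point of such a
limit, so it is an equilibrium by \eqref{eq:rigidity}. The accumulation set
of a bounded continuous path is nonempty and connected. Being finite, it is
a single point.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The late-time theorem of \cite{BHLZ} depends on the Gaussian kernel only
through the concentration of the weighted mean near the hull of the nearest
sites. Monotonicity turns this one-sided information into complete
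graphical convergence. Convexity of the hull gives the limiting inclusion,
and convexity of the shrunken cells gives the restart estimate for all
elapsed times. Convergence of each trajectory follows afterwards.

Finiteness of the data is used to separate the nearest sites from the
others by a positive gap. The argument therefore does not replace the
analysis of general compact supports in \cite{LZ}.

\end{document}
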